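# The Best Constant for Compressed Sensing of $\ell_p$ Balls in Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $n$ random linear measurements, any given vector in the unit ball of $\ell_p^N$, $0<p<2$, can be recovered with $\ell_2$ error $C(\log(N/n)/n)^{1/p-1/2}$. We study how small $C$ can be when $N/n$ and $n/\log(N/n)$ tend to infinity. If the failure probability must be exponentially small in $n$, the infimum over all non-adaptive random matrices and all decoders is $p^{1/p}/\sqrt2$, and Gaussian matrices reach it. If the failure probability only has to tend to zero, Gaussian and Bernoulli matrices still cannot go below this value, but they are no longer optimal. After a random rescaling of their columns, Orthogonal Matching Pursuit reaches a strictly smaller constant, equal to $\sqrt2/\pi$ for $p=1$. This constant is optimal among all decoders and all independent column rescalings of bounded range. For $1\le p<2$, no non-adaptive system reduces it by more than the factor $\sqrt\pi/2\approx0.886$.

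**Key Words:** Compressed sensing, randomized widths, lower bounds, self-decomposable laws, orthogonal matching pursuit.

**AMS Subject Classification:** 41A46, 94A12, 94A17, 60E07

## 1 Introduction

A random Compressed Sensing system consists of an $n\times N$ matrix $\Phi=\Phi(\omega)$ and a decoder $\Delta=\Delta(\omega)$, drawn independently of the signal $x\in\mathbb R^N$. The decoder may be any measurable map, and it returns the approximation $\Delta(\Phi x)$.

Compressible signals are commonly modeled by the unit ball of $\ell_p^N$ with $0<p<2$. We write $\|\cdot\|$ for the $\ell_2$ norm and $\sigma_k(x)$ for the error of best $k$-term approximation in this norm. Then

$$\sigma_k(x)\le k^{-s}\|x\|_p,\qquad s:=\frac1p-\frac12. \tag{1.1}$$

Cohen, Dahmen and DeVore [4, Theorem 5.3] showed that Orthogonal Matching Pursuit (OMP) realizes this rate for $1\le p<2$. For matrices satisfying a concentration inequality, and for $k$ up to a multiple of $n/\log(N/n)$, its error after $k$ steps is at most $10k^{-s}\|x\|_p$, except with probability exponentially small in $n$.

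We ask three questions about this estimate: (i) what is its best constant, if both the matrix and the decoder may be changed? (ii) does the answer depend on the required probability of success? (iii) are the usual random matrices optimal? Section 2 gives the answers. The lower bounds are proved in Sections 3–5 and the decoders are analyzed in Section 6.

## 2 The constant of a system: a measure of performance on $\ell_p$ balls

Throughout, $p\in(0,2)$ is fixed, logarithms are natural, and

$$L:=\log(N/n)\to\infty,\qquad \lambda:=n/L\to\infty. \tag{2.1}$$

All statements are for sufficiently large $L$ and $\lambda$, with no relation between them. The letters $c$ and $B$ denote positive constants independent of $n$, $N$ and the signal.

We say that a system *has constant $C$ with failure probability $\eta$* if

$$\mathbb P\big(\|x-\Delta(\Phi x)\|>C\lambda^{-s}\big)\le\eta\quad\text{whenever }\|x\|_p\le1. \tag{2.2}$$

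We denote by $\Psi$ a Gaussian or Bernoulli matrix with independent entries of variance $1/n$, and by $\psi_j$ its columns. A *weighted matrix* is $\Psi D$, where $D=\operatorname{diag}(w_j)$ is independent of $\Psi$ and $1/W\le w_j\le W$ for some fixed $W$. Three numbers appear:

$$\alpha_p:=\frac{p^{1/p}}{\sqrt2},\qquad
\beta_p:=\frac1{2\sqrt s}\Big(\frac2\pi\sin\frac{\pi p}2\Big)^{1/p},\qquad
\gamma_p:=\frac1{2\sqrt s}\Big(\frac{2-p}{\Gamma(p/2)}\Big)^{1/p}.$$

Our first theorem identifies the best constant at the confidence level of [4].

**Theorem 2.1** *Assume (2.1).*

*(i) If $C>\alpha_p$, the Gaussian matrix admits a decoder which has constant $C$ with failure probability $e^{-cn}$.*

*(ii) If $C<\alpha_p$, there is $M=M(p,C)$ such that no system has constant $C$ with failure probability $e^{-M\lambda}$.*

Since $\lambda=o(n)$, part (ii) excludes every bound of the form $Be^{-cn}$. Smaller constants become possible at lower confidence.

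**Theorem 2.2** *Assume (2.1).*

*(i) If $C>\beta_p$, there is a weighted matrix for which $O(\lambda)$ steps of OMP give constant $C$ with failure probability $e^{-c\lambda}$.*

*(ii) If $C<\gamma_p$, the failure probability of every system with constant $C$ is bounded away from zero.*

**Theorem 2.3** *Assume (2.1). If weighted matrices, with arbitrary decoders, have constant $C$ with failure probability tending to zero, then $C\ge\beta_p$. If $D=I$, then $C\ge\alpha_p$.*

We always have $\gamma_p<\beta_p<\alpha_p$. Indeed, with $a=p/2$,

$$\Big(\frac{\beta_p}{\alpha_p}\Big)^p=\Big(\frac a{1-a}\Big)^a\,\frac{\sin\pi a}{\pi a},\qquad \frac{\gamma_p}{\beta_p}=\Gamma(2-a)^{1/p}.$$

The first ratio is less than one because $\sin\pi a<\pi\min(a,1-a)$. By log-convexity of $\Gamma$, the second increases with $p$. It equals $\sqrt\pi/2$ at $p=1$ and tends to one as $p\to2$.

Thus unweighted Gaussian and Bernoulli matrices, however they are decoded, are beaten by OMP with weighted columns. Moreover, for $\beta_p<C<\alpha_p$ the smallest possible failure probability is $e^{-\Theta(\lambda)}$. For $p=1$,

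$$\alpha_1=1/\sqrt2\approx0.707,\qquad \beta_1=\sqrt2/\pi\approx0.450,\qquad \gamma_1=1/\sqrt{2\pi}\approx0.399.$$

Let us compare this with earlier work. For deterministic systems and $p\le1$, the order $\lambda^{-s}$ is optimal by the theory of Gelfand widths, see [11]. For random systems, this order follows from instance optimality in probability [5]. Upper and lower bounds up to constant factors are the subject of [13, 14, 15]. The closest exact result is due to Donoho, Johnstone, Maleki and Montanari [8]. For Gaussian matrices, $p\le1$ and $n/N$ tending slowly to zero, they found the minimax constant $2^s$ for the root mean square error of $\ell_1$-penalized least squares. At $p=1$ this is $2\alpha_1=\pi\beta_1$. We know of no earlier sharp constant for (2.2) over all matrices and decoders.

Several ingredients have precedents. Do Ba, Indyk, Price and Woodruff [7] obtained lower bounds by peeling geometrically decaying signals, and Price and Woodruff [16] by bounding mutual information. Unequal column powers are used in [10, 12], and random rescaling of coordinates in [1]. Our lower bounds rest on self-decomposable laws [17], for which a suitable mutual information can be computed exactly, whatever the matrix.

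## 3 Signals that are hard for every matrix

A *profile* is a nonincreasing function $\kappa\ge0$ on $(0,\infty)$ with $\rho:=\kappa(0+)\in(0,\infty)$ and $\int t\kappa(t)\,dt<\infty$. Consider a Poisson process of *jumps* $(j,t)\in\{1,\dots,N\}\times\mathbb R$, independent of $\omega$, whose intensity at each site $j$ is

$$\frac{\lambda}{2N}\,\frac{\kappa(|t|)}{|t|}\,dt.$$

Our test signal is the absolutely convergent sum $X:=\sum_{(j,t)}te_j$. For $0<b<1$, set $\pi_b(t):=1-\kappa(t/b)/\kappa(t)$ wherever $\kappa(t)>0$.

The following lemma limits how well the jumps can be located, even with some advice. As usual, $H$, $h$ and $I$ denote entropy, differential entropy and mutual information.

**Lemma 3.1** *Let $\Phi$ be any fixed $n\times N$ matrix and let $A$ be a discrete function of the process. Let $a_1,\dots,a_N\in[0,1]$ be functions of $(\Phi X,A)$ with $\sum_je^{La_j}\le BN$. Then*

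$$L\,\mathbb E\sum_{(j,t)}a_j\pi_b(|t|)\le(n+B\rho\lambda)\log(1/b)+H(A). \tag{3.1}$$

**Proof:** We may assume that $\Phi$ has $n'\le n$ linearly independent rows. We first check that $h(\Phi X)$ is finite. Second moments give the upper bound. For the lower bound, condition on the coordinates outside a basis of columns, which leaves us to show $h(X_1)>-\infty$. Take $t_0$ with $\kappa(t_0)\ge\rho/2$. Let $i\ge0$ be the first integer for which exactly one jump at site 1 has modulus in $(2^{-i-1}t_0,2^{-i}t_0]$. Then $i$ has a geometric tail. Given $i$ and all other jumps, this jump has density $O(2^i)$. Hence $h(X_1)>-\infty$.

Now mark each jump independently with probability $\pi_b(|t|)$. The marked process $\mathcal M$ and the unmarked process are independent Poisson processes. The unmarked one has profile $\kappa(t/b)$, so its sum has the law of $bX$. Therefore

$$I(\mathcal M;\Phi X)=h(\Phi X)-h(b\Phi X)=n'\log(1/b).$$

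The intensity of $\mathcal M$ is uniform over the sites and has total mass

$$m=\lambda\int_0^\infty\big(\kappa(t)-\kappa(t/b)\big)\frac{dt}t=\rho\lambda\log(1/b). \tag{3.2}$$

The variational formula for relative entropy, applied conditionally on $(\Phi X,A)$, gives

$$L\,\mathbb E\sum_{(j,t)\in\mathcal M}a_j\le I(\mathcal M;\Phi X,A)+\frac mN\,\mathbb E\sum_j(e^{La_j}-1)\le n\log(1/b)+H(A)+Bm.$$

Averaging the left side over the marks proves (3.1). □

For random systems we apply the lemma conditionally on $\omega$. The indicator of any list of at most $n$ sites is an admissible choice of $a$, with $B=2$.

Let $\xi_j$ be the jump of largest modulus at site $j$.

**Lemma 3.2** *We have $\mathbb E\|X-\xi\|_r^r=o(\lambda)$ for $r\in\{p,2\}$. If $f_j$ are deterministic functions with $|f_j(t)|\le B(t^p+t^2)$, then, in probability,*

$$\frac1\lambda\sum_jf_j(|\xi_j|)-\frac1N\sum_j\int_0^\infty f_j(t)\kappa(t)\frac{dt}t\to0.$$

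**Proof:** A jump of modulus $t$ fails to be the largest at its site with probability at most $\frac\lambda N\int_t^\infty\kappa(u)\frac{du}u$, which tends to zero. By dominated convergence, the sum of $|t|^p+t^2$ over such jumps has expectation $o(\lambda)$. Since the signs are independent and $r\le2$, the first claim follows.

For the second, we may now sum over all jumps, and that sum has the stated mean. Jumps with modulus outside $[\delta,1/\delta]$ contribute arbitrarily little in mean when $\delta$ is small. The normalized sum over the other jumps has variance $O(1/\lambda)$. □

In particular, $\|X\|_p^p/\lambda\to\int t^{p-1}\kappa(t)\,dt$. Suppose that a system satisfies (2.2), and put $\hat x=R\Delta(\Phi X/R)$ with $R=\lambda^{1/p}\sqrt E/C$. Then

$$\mathbb P\big(\|X-\hat x\|^2\le E\lambda\big)\ge1-\eta-o(1)\quad\text{if}\quad E>C^2\Big(\int t^{p-1}\kappa(t)\,dt\Big)^{2/p}. \tag{3.3}$$

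We shall also need to subtract jumps that have been located. Fix a small $\delta>0$ and let $T:=\{j:|\xi_j|>\delta\}$. Let $q$ be $\xi$ rounded toward zero to multiples of $\delta$, and set

$$X^S:=X-q_S,\qquad S\subset T.$$

We write $o_\delta(1)$ for bounds that are independent of $n,N$ and tend to zero with $\delta$. By Lemma 3.2, the following holds with probability tending to one, for $r\in\{p,2\}$:

$$|T|\le B_\delta\lambda,\qquad \|\xi\|_r^r\le B\lambda,\qquad \|X-\xi\|_r^r+\sum_j\min(|\xi_j|,\delta)^r\le o_\delta(1)\lambda. \tag{3.4}$$

On this event we have three properties.

**Approximation:** $\|X^S-\xi_{S^c}\|_r^r\le o_\delta(1)\lambda$ for every $S\subset T$.

**Extraction:** For any vector $\hat x$, let $J(\hat x):=\{j:|\hat x_j|>\delta\}$ and $S':=S\cup(J(\hat x)\cap T)$. Since $\|\hat x_{T\setminus S'}\|^2\le\delta^2|T|\le o_\delta(1)\lambda$,

$$\|X^{S'}\|\le\|X^S-\hat x\|+o_\delta(1)\sqrt\lambda. \tag{3.5}$$

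If $\|X^S-\hat x\|=O(\sqrt\lambda)$, then $|J(\hat x)|=O(\lambda/\delta^2)\le n$.

**Cleaning:** Given a list $J$ of at most $2n$ sites, advice with $e^{o(n)}$ possible values specifies $q_J$, and hence $J\cap T$. Indeed, $q_J/\delta$ is an integer vector whose $\ell_1$ norm is at most $m=\lceil B\lambda/\delta^2\rceil=o(n)$. There are at most $2^m\binom{2n+m}m$ such vectors.

A bounded number of cleanings thus costs $H(A)=o(n)$ in (3.1). Whenever one of the events used below fails, the advice reports this and we set $a=0$.

## 4 Lower bounds for arbitrary systems

**Proof of Theorem 2.2(ii):** Take $\kappa(t)=\rho e^{-t^2}$ with $\rho=2/(2-p)$. Then

$$\int t^{p-1}\kappa(t)\,dt=\frac{\Gamma(p/2)}{2-p},\qquad \int t\kappa(t)\,dt=\frac\rho2,\qquad \frac{\rho-1}2=\frac1{4s}.$$

If $C<\gamma_p$, then (3.3) holds with some $E<(\rho-1)/2$. Put $J=J(\hat x)$ and use (3.5) with $S=\emptyset$. For suitable $\delta,\varepsilon>0$, with probability at least $1-\eta-o(1)$,

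$$|J|\le n\quad\text{and}\quad\|\xi_J\|^2\ge(\tfrac12+\varepsilon)\lambda.$$

Apply Lemma 3.1 without advice, with $a=\mathbf 1_J$ if $|J|\le n$ and $a=0$ otherwise. As $b\to1$ we have $\pi_b(t)/\log(1/b)\to2t^2$. Fatou's lemma gives

$$2\,\mathbb E\sum_ja_j\xi_j^2\le(n+2\rho\lambda)/L=(1+o(1))\lambda.$$

Hence $(1-\eta)(1+2\varepsilon)\le1+o(1)$. □

At higher confidence, a decoder can be applied repeatedly to what it has left behind.

**Proof of Theorem 2.1(ii):** Choose $\rho>1$ with $\theta:=C\rho^s/\alpha_p<1$, and take $\kappa=\rho\mathbf 1_{(0,1]}$. We claim that, with probability tending to one, every index set $U$ satisfies

$$\alpha_p(\rho\lambda)^{-s}\|\xi_U\|_p\le\|\xi_U\|+o(\sqrt\lambda). \tag{4.1}$$

Define $u$ by $\|\xi_U\|_p^p=\rho\lambda u^p/p$. By Lemma 3.2 we may assume $u\le2$. We have

$$\|\xi_U\|^2\ge u^{2-p}\|\xi_U\|_p^p-\sum_{j=1}^N\big(u^{2-p}|\xi_j|^p-\xi_j^2\big)_+.$$

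By Lemma 3.2, the last sum is at most $\rho\lambda su^2+o(\lambda)$. This holds uniformly for $u\le2$, because the sum is monotone in $u$. Thus $\|\xi_U\|^2\ge\rho\lambda u^2/2-o(\lambda)$, which is (4.1).

For $S\subset T$, let $R_S$ be the least positive multiple of $\delta\lambda^{1/p}$ that is at least $\|X^S\|_p$. It takes boundedly many values. Put $\hat x^S:=R_S\Delta(\Phi X^S/R_S)$.

Suppose that $\eta\le e^{-B_\delta\lambda}$, with $B_\delta$ from (3.4). Conditionally on the process, a union bound over the $2^{|T|}$ sets $S$ shows that all these decodings succeed with probability tending to one. By (4.1), we then have

$$\|X^S-\hat x^S\|\le C\lambda^{-s}R_S\le\theta\|X^S\|+o_\delta(1)\sqrt\lambda,\qquad S\subset T.$$

Set $S_0=\emptyset$ and $S_{i+1}=S_i\cup(J(\hat x^{S_i})\cap T)$. By (3.5),

$$\|X^{S_{i+1}}\|\le\theta\|X^{S_i}\|+o_\delta(1)\sqrt\lambda.$$

Let $\varepsilon=(\rho-1)(\log2)/6$. We can choose $\delta$ and $m$, depending only on $p$ and $C$, so that $\|\xi_{S_m^c}\|^2\le\varepsilon\lambda$. Then $S_m$ contains all but $4\varepsilon\lambda$ of the sites with $|\xi_j|>1/2$. There are $(\rho\log2+o(1))\lambda$ such sites.

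On the other hand, $S_m$ can be computed from $\omega$ and $\Phi X$, given the radii $R_{S_i}$ and $m$ cleanings. Lemma 3.1 with $a=\mathbf 1_{S_m}$ and $b=1/2$, for which $\pi_b=\mathbf 1_{(1/2,1]}$, yields $\rho\log2-4\varepsilon\le\log2$. This contradiction proves the assertion with $M=B_\delta$. □

## 5 Optimal choices of the column weights

We call a probability *overwhelming* if it is at least $1-e^{-cn}$. For $f=O(\lambda)$ we have

$$\binom Nf\le(eN/f)^f\le e^{fL+o(n)}. \tag{5.1}$$

We use three standard properties of Gaussian and Bernoulli matrices. The first two follow from concentration, a net argument and a union bound with (5.1), see [2, 18]. The third follows from $\mathbb Ee^{u\sqrt n\,\Psi_{11}}\le e^{u^2/2}$.

**R1:** For every $\zeta\in(0,1)$ there is $\chi=\chi(\zeta)>0$ with the following property. Fix a vector $v$ and a set $T$ with $|T|=O(\lambda)$. With overwhelming probability,

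$$|\langle\Psi z,\Psi z'\rangle-\langle z,z'\rangle|\le\zeta\|z\|\|z'\|$$

for all $|F|\le\chi\lambda$ and all $z,z'\in\operatorname{span}\{v,\ e_j:j\in T\cup F\}$.

**R2:** For every $M$ there is $B_M$ such that, with overwhelming probability, all submatrices $\Psi_F$ with at most $M\lambda$ columns have operator norm at most $B_M$.

**R3:** If $\|u\|\le1$ and $0<\theta<1$, then $\mathbb E\exp(\theta n\langle u,\psi_j\rangle^2/2)\le(1-\theta)^{-1/2}$.

For these matrices, even a jump too small to be located reveals something about its position. The next lemma quantifies this.

**Lemma 5.1** *For every $\varepsilon\in(0,1)$ there is $\zeta>0$ with the following property. Fix $a\in[0,1]$, $t>0$, a set $T$ and a vector $z$ with $\|z\|\le t\sqrt{\lambda/2}$ and $\|z_{T^c}\|\le\zeta t\sqrt\lambda$. With overwhelming probability, fewer than $Ne^{-aL}$ indices $j\notin T$ satisfy $|\langle\Psi z,\psi_j\rangle|>(\sqrt a+\varepsilon)t$.*

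**Proof:** Normalize so that $t\sqrt{\lambda/2}=1$, and put $f=\lceil\lambda\rceil$. We may assume R2 with $M=2$, and $\|\Psi z\|\le1+\zeta$. For $F\subset T^c$ with $|F|=f$, the vector $y_F:=\Psi(z-z_F)$ is independent of $\Psi_F$ and within $O(\zeta)$ of $\Psi z$.

If all indices of $F$ exceed the threshold, then $\|\Psi_F^*\Psi z\|>\sqrt2(\sqrt a+\varepsilon)$. For small $\zeta$, this implies

$$\|\Psi_F^*y_F\|^2>(2a+\varepsilon^2)\|y_F\|^2. \tag{5.2}$$

By R3 with $\theta$ close to one, a given $F$ satisfies (5.2) with probability at most $e^{-(a+\varepsilon^2/3)n}$. If $m\ge Ne^{-aL}$ indices exceed the threshold, then (5.2) holds for a fraction at least $(m/eN)^f\ge e^{-an-o(n)}$ of all $f$-element sets. Markov's inequality completes the proof. □

For a profile $\kappa$ and deterministic weights $w_j\in[1/W,W]$, define

$$G(u):=\int_0^ut\kappa(t)\,dt,\qquad \bar G(t):=\frac1N\sum_jG(t/w_j),\qquad Q(t):=\frac2{Nt^2}\sum_jw_j^2G(t/w_j).$$

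**Lemma 5.2** *Let $\rho>1$. Suppose that $\hat x$, computed from $\omega$ and $\Psi DX$, satisfies $\|X-\hat x\|^2\le E\lambda$ with probability tending to one. Then for every small $\varepsilon>0$, once $L$ and $\lambda$ are large, some $t>0$ satisfies*

$$Q(t)\le1+O(\varepsilon),\qquad \bar G(t)\le E+O(\varepsilon).$$

*The implied constants depend only on $\kappa$, $W$ and $E$.*

**Proof:** We fix $\varepsilon$ first and choose $\delta$ afterwards. Put $b=1-\varepsilon$ and $v=D\xi$. Since $2G(u)/u^2\ge\kappa(u)$, there is $t_0=t_0(\kappa,W)>0$ with $Q\ge(1+\rho)/2$ on $(0,3t_0]$.

For $S\subset T$, let $t_S$ be the least element of $t_0+\delta\mathbb N_0$ with $\|DX^S\|\le t_S\sqrt{\lambda/2}$. By (3.4), $t_S=O(1)$. For each of the boundedly many possible values of $t=(1+2\varepsilon)t_S$, Lemma 3.2 gives

$$\sum_{|v_j|\le t}\xi_j^2=(\bar G(t)+o(1))\lambda,\qquad \sum_{|v_j|\le t}v_j^2=\big(\tfrac12t^2Q(t)+o(1)\big)\lambda, \tag{5.3}$$

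$$\sum_j\pi_b(|\xi_j|)\min(1,v_j^2/t^2)\ge\big(\tfrac12(1-b^2)Q(t)-o(1)\big)\lambda. \tag{5.4}$$

In (5.4) we used that $\varphi(r)=\min(1,r^2/u^2)$ satisfies

$$\int\varphi(r)\pi_b(r)\kappa(r)\frac{dr}r=\int\big(\varphi(r)-\varphi(br)\big)\kappa(r)\frac{dr}r\ge(1-b^2)\frac{G(u)}{u^2}.$$

Put $g^S:=\Psi^*\Psi DX^S$ and condition on the process. For small $\delta$, a union bound shows that the conclusion of Lemma 5.1 holds for all pairs $(DX^S,t_S)$, both for $a=1$ and for all $a\in\varepsilon\mathbb Z\cap[0,1]$. Also, R1 with $\zeta=\delta$ gives

$$\|(g^S-v)_{T\setminus S}\|^2\le o_\delta(1)\lambda,\qquad S\subset T. \tag{5.5}$$

Let $\mathcal G$ be the event that all of this holds, together with (3.4) and the assumed error bound. Its probability tends to one.

Starting from $S_0=J(\hat x)\cap T$, define

$$S_{i+1}=S_i\cup\{j\in T:|g_j^{S_i}|>(1+\varepsilon)t_{S_i}\}.$$

Each step is the cleaning of a list of at most $n+|T|$ sites. For some $i\le1/\delta$ we have $\|v_{S_{i+1}\setminus S_i}\|^2\le\delta\|v\|^2$. Put $S=S_i$ and $t=(1+2\varepsilon)t_S$. An index $j\in T\setminus S_{i+1}$ with $|v_j|>t$ satisfies $|v_j|\le\frac3\varepsilon|g_j^S-v_j|$. By (5.5) and (3.4),

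$$\sum_{j\notin S,\ |v_j|>t}v_j^2\le o_\delta(1)\lambda. \tag{5.6}$$

Define $a_j=1$ on $S$. For $j\notin S$, let $a_j$ be the largest $a\in\varepsilon\mathbb Z\cap[0,1]$ with $|g_j^S|>(\sqrt a+\varepsilon)t_S$, and let $a_j=0$ if there is none. These numbers can be computed with advice of entropy $o(n)$. Lemma 5.1 gives $\sum_je^{La_j}=O(N/\varepsilon)$.

By (5.5), all but $o_\delta(1)\lambda$ indices in $T$ satisfy $a_j\ge\min(1,v_j^2/t^2)-5\varepsilon$. The indices outside $T$ contribute at most $o_\delta(1)\lambda$ to (5.4). Combining (3.1), (3.2) and (5.4), we obtain

$$\tfrac12(1-b^2)\,\mathbb E\big[\mathbf 1_{\mathcal G}Q(t)\big]\le(1+5\rho\varepsilon)\log(1/b)+o_\delta(1)+o(1).$$

Hence, for small $\delta$, some outcome in $\mathcal G$ has $Q(t)\le1+O(\varepsilon)$.

For this outcome $t_S>t_0$, and so $\|DX^S\|>(t_S-\delta)\sqrt{\lambda/2}$. By (5.6),

$$\sum_{j\notin S,\ |v_j|\le t}v_j^2\ge\big(\tfrac12t_S^2-o_\delta(1)\big)\lambda.$$

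Subtracting this from (5.3) gives $\sum_{j\in S,\,|v_j|\le t}v_j^2=O(\varepsilon)\lambda$. Together with (3.5), this shows that

$$\sum_{|v_j|\le t}\xi_j^2\le\|\xi_{S_0^c}\|^2+O(\varepsilon)W^2\lambda\le(E+O(\varepsilon))\lambda.$$

The bound on $\bar G(t)$ now follows from (5.3). □

**Proof of Theorem 2.3:** By averaging, we can fix $D$ so that the error bound in (3.3) still holds with probability tending to one.

Take $\kappa(t)=\rho(1+t^2)^{-2}$ with $\rho=2/(2-p)$. Then $G(u)(1+u^{-2})=\rho/2$ for every $u$. Consequently $\bar G+Q/2=\rho/2$, whatever the weights. Lemma 5.2 gives $E\ge(\rho-1)/2=1/(4s)$. Since $\int t^{p-1}\kappa(t)\,dt=\pi/(2\sin\frac{\pi p}2)$, this means $C\ge\beta_p$.

If $D=I$, take $\kappa=\rho\mathbf 1_{(0,1]}$ with any $\rho>1$. Then $Q=\rho$ on $(0,1]$, so the number $t$ of Lemma 5.2 exceeds one and $\bar G(t)=\rho/2$. Thus $C^2(\rho/p)^{2/p}\ge\rho/2$. Letting $\rho\to1$ gives $C\ge\alpha_p$. □

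## 6 Decoders

For Theorem 2.1(i) we need a variant of (1.1) in which geometric sequences are extremal.

**Lemma 6.1** *For every vector $v$, every $\mu>0$ and every integer $m\ge1$,*

$$\min_{0\le k\le m}e^{\mu k}\sigma_k(v)\le\alpha_p\mu^s(1-e^{-p\mu m})^{-1/p}\|v\|_p.$$

**Proof:** Call the left side $g$, and put $\varphi(\tau)=g\sqrt{2\mu}\,e^{-\mu\tau}\mathbf 1_{[0,m]}(\tau)$. Then $\int_k^\infty\varphi^2\le\sigma_k(v)^2$ for every integer $k\ge0$. Given $u>0$, let $k$ be the number of entries with $v_j^2>u$. We have

$$\sum_j\min(v_j^2,u)=ku+\sigma_k(v)^2\ge\int_0^\infty\min(\varphi^2,u).$$

Integration against $u^{p/2-2}du$ gives $\|v\|_p^p\ge\int\varphi^p$, which is the assertion. □

The decoder is a penalized least squares rule of the kind used in model selection [3].

**Proof of Theorem 2.1(i):** Fix a small $\varepsilon>0$, and put

$$\mu=\frac{1+\varepsilon}\lambda,\qquad m=\Big\lceil\frac\lambda p\log\frac1\varepsilon\Big\rceil,\qquad d=\varepsilon e^{-\mu m}\lambda^{-s}.$$

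Let $r(\Lambda)$ be the distance from $y=\Psi x$ to the span of the columns indexed by $\Lambda$. The decoder chooses $\Lambda$ to minimize

$$(r(\Lambda)+d)\,e^{\mu|\Lambda|}$$

and returns the least squares solution $\hat x$ supported on $\Lambda$. By (1.1) and R1, comparison with the set of the $\lceil\lambda\rceil$ largest entries of $x$ gives $|\Lambda|\le M\lambda$, where $M=M(p,\varepsilon)$.

Take $\chi=\chi(\varepsilon)$ from R1 and put $\nu=\varepsilon\chi$. Let $T$ index the $\lceil M'\lambda\rceil$ largest entries of $x$. By (1.1), we can choose the constant $M'$ so that $|T|\ge M\lambda+m$ and $2B_M\|x_{T^c}\|\le(1-e^{-\nu})d$.

We claim that, with overwhelming probability, all $S\subset T$ and $F\subset T^c$ with $f=|F|\le M\lambda$ satisfy

$$r(S\cup F)+d\ge e^{-\nu-f/\lambda}(r(S)+d). \tag{6.1}$$

Let $f\ge1$ and replace $y$ by $y_F=\Psi(x-x_F)$, which is independent of $\Psi_F$. By rotation invariance, adjoining the columns in $F$ multiplies the squared distance by a variable $Z$ with the $\mathrm{Beta}(n'/2,f/2)$ law, where $n'=n-|S|-f$. Lemma 2.2 of [6] implies $\mathbb P(Z\le z)\le z^{n'/2}(en/f)^{f/2}$. For $z=e^{-2\nu-2f/\lambda}$ this bound is $e^{-\nu n-fL+o(n)}$. By (5.1), it can be summed over all $S$ and $F$. By R2, passing from $y_F$ back to $y$ changes each distance by at most $B_M\|x_{T^c}\|$. This proves (6.1).

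Write the minimizer as $\Lambda=S\cup F$. Comparison with $S$ gives $\varepsilon f/\lambda\le\nu$, that is, $f\le\chi\lambda$. Hence R1 yields $\|x-\hat x\|\le(1-\varepsilon)^{-1/2}r(\Lambda)$.

Next, compare $\Lambda$ with the set obtained by adding to $S$ the positions of the $k\le m$ largest entries of $x_{S^c}$. These positions can be taken in $T$, so

$$r(\Lambda)\le(1+\varepsilon)\min_{k\le m}e^{\mu k}\sigma_k(x_{S^c})+\varepsilon\lambda^{-s}.$$

Lemma 6.1 gives $\|x-\hat x\|\le(\alpha_p+O(\varepsilon))\lambda^{-s}$. □

We turn to OMP, applied to $y=\Psi v$. It maintains a set $\Lambda$, the least squares solution $\hat v$ supported on $\Lambda$, and the residual $r=y-\Psi\hat v$. Each step adds an index maximizing $|\langle r,\psi_j\rangle|$. Fix $\varepsilon,\delta\in(0,1)$ and put

$$\tau=(1+\varepsilon)\sqrt{2/\lambda},\qquad d=\delta\lambda^{-s}.$$

We stop as soon as $\|r\|\le d$ or $\|\Psi^*r\|_\infty\le\tau\|r\|$. A threshold on normalized correlations is also used in [9].

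**Lemma 6.2** *Let $\|v\|_p\le1$. With overwhelming probability, OMP stops after $O(\lambda)$ steps. At that time, $z:=v-\hat v$, $t:=(1+\varepsilon)\tau\|r\|$ and $U:=\{j:|v_j|\le t\}$ satisfy*

$$t\le B\lambda^{-1/p},\qquad \|r\|\le(1+\varepsilon)\|z\|,\qquad \|z-v_{U\setminus\Lambda}\|\le2d, \tag{6.2}$$

*where $B$ depends only on $p$.*

**Proof:** We choose in order a small $\zeta\le\varepsilon/8$, the number $\chi=\chi(\zeta)$ of R1, and a small $\nu\le1/8$. By (1.1), there is a set $T$ of size $O(\lambda)$ with $\|v_{T^c}\|\le\nu d$. Let $f$ be a power of two with $\chi\lambda/2<f\le\chi\lambda$. We work on the event of R1.

*Step 1: estimates while $|\Lambda\setminus T|\le f$.* Put $g=\Psi^*r$ and $m=\|g\|_\infty$. Then $g=0$ on $\Lambda$, and $\|(g-z)_{T\cup\Lambda}\|\le\zeta\|z\|$. If $j\notin\Lambda$ and $|v_j|>(1+\varepsilon)m$, then $|z_j|\le\frac2\varepsilon|g_j-z_j|$. So for every $t\ge(1+\varepsilon)m$, with $U=\{j:|v_j|\le t\}$,

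$$\|z-v_{U\setminus\Lambda}\|\le\frac{2\zeta}\varepsilon\|z\|+\nu d. \tag{6.3}$$

Since $\|v_U\|^2\le t^{2-p}$, taking $t=2m$ shows that

$$\|r\|\le8m^{1-p/2}\quad\text{whenever }\|r\|>d. \tag{6.4}$$

Suppose OMP stops with $\|r\|>d$. Then $m\le\tau\|r\|$, and (6.4) gives $\|r\|\le B\lambda^{-s}$. For small $\zeta$, (6.2) follows from (6.3). If it stops with $\|r\|\le d$, then $\|z\|\le2d$ and (6.2) is immediate.

Each step lowers $\|r\|^2$ by at least $m^2/2\ge c\|r\|^{2+1/s}$. It therefore raises $\|r\|^{-1/s}$ by at least $c/(2s)$, so that

$$\|r\|\le Bi^{-s}\quad\text{after $i$ steps}. \tag{6.5}$$

It remains to show that OMP never selects $f$ indices outside $T$. Suppose that $j_0,\dots,j_{f-1}$ are the first such indices, and call their set $F$. Let $\Lambda_i$ be the selected set just before $j_i$ is added, and let $P_i$ project onto the orthogonal complement of its columns. Put

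$$r_i=P_iy,\qquad y_F=\Psi(v-v_F),\qquad h_i=P_iy_F.$$

For $0\le l\le\log_2f$, let $i(l)$ be $i$ rounded down to a multiple of $2^{-l}f$.

*Step 2: a union bound at each level.* Given $l\ge1$, let $u_i$ be the unit vector along $h_{i(l)}$ for all $i$, or along $h_{i(l)}-h_{i(l-1)}$ for all $i$. Set $u_i=0$ if that vector vanishes. We claim that, outside an event of probability $e^{-cn}$, both choices satisfy

$$\sum_i\langle u_i,\psi_{j_i}\rangle^2\le(1+\varepsilon/4)^2\,\frac{2f}\lambda\,\big(1+o(1)\,l\big)\quad\text{for all }l. \tag{6.6}$$

Fix $l$, a set $F$, and a possible chain of $2^l$ sets $\Lambda_{i(l)}\subset T\cup F$. There are at most

$$\binom Nf(2^l+1)^{|T|+f}\le e^{fL+o(n)l}$$

choices. The chain determines the block of each $j\in F$, through the last set that does not contain $j$. The vector $u$ paired with $\psi_j$ depends only on $y_F$ and the columns in that set.

Reveal the columns outside $F$ first, and then those of $F$ in the order of their blocks. By R3 with $\theta=(1+\varepsilon/4)^{-1}$, the left side $\Sigma$ of (6.6) satisfies $\mathbb Ee^{\theta n\Sigma/2}\le(1-\theta)^{-f/2}=e^{o(n)}$. Since $fL\ge\chi n/2$, Markov's inequality and a union bound prove the claim.

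*Step 3: chaining.* Fix $l_1$ with $2^{-l_1}\le\varepsilon/8$, and let $\mathcal I=\{i:2^{-l_1}f\le i<f\}$. All indices $j_i$ were selected before the stop. Hence $\|r_i\|>d$, and

$$Y:=\frac{\sqrt{\lambda/2}}f\sum_{i\in\mathcal I}\frac{|\langle r_i,\psi_{j_i}\rangle|}{\|r_i\|}>(1-\varepsilon/8)(1+\varepsilon)\ge1+\frac{3\varepsilon}4. \tag{6.7}$$

We have $\|r_i-h_i\|\le2\nu d$. By (6.5), $\|h_i\|\le Kd$ on $\mathcal I$, with a constant $K$ independent of $\nu$. The projections are nested, so $\|h_{i(l)}-h_i\|^2=\|h_{i(l)}\|^2-\|h_i\|^2$. Telescoping over the blocks gives

$$\sum_{i\in\mathcal I}\|h_{i(l)}-h_i\|^2\le2^{-l}fK^2d^2,\qquad l\ge l_1. \tag{6.8}$$

The vectors $P_i\psi_{j_i}$ are mutually orthogonal and have norm at most 2. By Bessel's inequality,

$$\sum_i\langle r_i-h_i,\psi_{j_i}\rangle^2\le4\|\Psi v_F\|^2\le16\nu^2d^2. \tag{6.9}$$

For a fixed $l_0\ge l_1$, decompose

$$r_i=h_{i(l_0)}+\sum_{l>l_0}\big(h_{i(l)}-h_{i(l-1)}\big)+(r_i-h_i).$$

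Note that $\|h_{i(l)}-h_{i(l-1)}\|\le\|h_i-h_{i(l-1)}\|$. Applying the Cauchy–Schwarz inequality to each term, with (6.6), (6.8) and (6.9), we find

$$Y\le\Big(1+\frac\varepsilon4+o(1)\Big)\big(1+2\nu+K2^{-l_0/2}\big)+2K\sum_{l>l_0}2^{-(l-1)/2}\sqrt l+\frac{4\nu}{\sqrt\chi}.$$

For small $\nu$ and large $l_0$, this contradicts (6.7). □

**Proof of Theorem 2.2(i):** Draw the weights independently, with density proportional to

$$\frac{w^{1-p}}{1+w^2},\qquad 1/W\le w\le W.$$

For $p=1$ this is a truncated Cauchy law. The integral of this function over $(0,\infty)$ is $1/K_p$, where $K_p=\frac2\pi\sin\frac{\pi p}2$. For large $W$ we therefore have

$$\mathbb E\big[(1+w_j^2)\mathbf 1_{\{w_j\le u\}}\big]\le\frac{(1+\varepsilon)K_p}{2-p}\,u^{2-p},\qquad u>0. \tag{6.10}$$

Let $\|x\|_p\le1$, $v=Dx$ and $Z(t):=\sum_{|v_j|\le t}(x_j^2+v_j^2)$. By (6.10), $\mathbb EZ(t)\le(1+\varepsilon)K_pt^{2-p}/(2-p)$. For $t\le BW\lambda^{-1/p}$, the summands of $Z(t)$ are independent and $O(\lambda^{-2/p})$, and their total mean is $O(\lambda^{1-2/p})$. Bernstein's inequality on a finite grid and the monotonicity of $Z$ give

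$$Z(t)\le\frac{(1+\varepsilon)K_p}{2-p}\,t^{2-p}+\varepsilon\lambda^{-2s} \tag{6.11}$$

for all such $t$, except with probability $e^{-c\lambda}$.

Apply Lemma 6.2 to $v/W$, scale back, and return $\hat x=D^{-1}\hat v$. For the final $t$ and $U$, (6.2) gives

$$\|x-\hat x\|\le\|x_U\|+2W^2d,\qquad t\sqrt{\lambda/2}\le(1+\varepsilon)^3\big(\|v_U\|+2Wd\big).$$

We have $\|x_U\|^2+\|v_U\|^2=Z(t)=O(\lambda^{-2s})$, with a constant independent of $\delta$. For small $\delta$, (6.11) thus implies

$$\|x-\hat x\|^2\le\frac{(1+\varepsilon)K_p}{2-p}\,t^{2-p}-\frac{\lambda t^2}{2(1+\varepsilon)^6}+3\varepsilon\lambda^{-2s}.$$

When $\varepsilon=0$, the right side is largest at $t^p=K_p/\lambda$, where it equals $\beta_p^2\lambda^{-2s}$. A sufficiently small $\varepsilon$ gives the assertion. □

Note that both decoders use the radius of the ball through the parameter $d$, and that the decoder of Theorem 2.1(i) requires an exhaustive search. For unrestricted systems whose failure probability merely tends to zero, we have located the best constant in $[\gamma_p,\beta_p]$ but have not determined it.
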